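# OPTIMAL SCHEDULES OF THE CONTROLLING PARAMETER IN A MODIFIED LAGRANGIAN FUNCTION ALGORITHM FOR CONSTRAINED MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The modified Lagrangian function (MLF) algorithm of He and Zhao reduces its controlling parameter by a fixed ratio. We determine what other choices of the parameter can achieve. The results are local and assume exact minimization. They concern solutions with an active constraint at which strict complementarity, linear independence and second order sufficiency hold. Let $V$ be the sum of the constraint multipliers. For ratios fixed in advance, the attainable convergence factors below one are described, for almost every $V$, by logarithmic potentials. The best factor that can be guaranteed for all $V\le W$ is $\frac{s-2}{s+2}\sqrt{\frac{s+1}{s-1}}$, where $s=\sqrt{3W+4}$. For large $W$ it is asymptotically $\sqrt3$ times faster than the best guarantee with nonincreasing parameters. An integral test describes what is attainable when no bound on $V$ is known. Finally, a rule that computes the parameter from the iterates gives Q-quadratic convergence, if the initial level is slightly above the optimal value and the initial parameter is small enough.

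**AMS Subject Classification:** 90C47, 49K35, 65K05

**Key Words:** modified Lagrangian function algorithm, minimax problems, controlling parameter, momentum, logarithmic potential

## 1. Introduction

We study the minimax problem

$$\min F(x)=\max_{1\le i\le m}f_i(x)\quad\text{s.t.}\quad g_j(x)\le 0,\quad j=1,\dots,l, \tag{1}$$

with smooth functions $f_i,g_j$ on $\mathbb R^n$. Following Polyak's treatment [15] of the unconstrained case, He and Zhao [7] introduced the modified Lagrangian function

$$G(x,u,v,z,t)=t\Big(\sum_{i=1}^m u_ie^{(f_i(x)-z)/t}+\sum_{j=1}^l v_je^{g_j(x)/t}\Big), \tag{2}$$

where the level $z$ estimates the optimal value and $t>0$ is a controlling parameter. Their algorithm minimizes $G$ in $x$, updates $u,v,z$, and multiplies $t$ by a constant less than one.

For classical multiplier methods at regular solutions, the local role of the parameter is simple. A smaller $t$ gives a better linear rate, and $t\to0$ gives a superlinear one; see Bertsekas [3]. Q-superlinear convergence is also asserted in [7]. However, the error bound given there contains a term $|z-z^*|$ that is not multiplied by $t$. This raises the question answered here: *how fast can this algorithm be made by choosing the sequence $t_k$, all other steps being left unchanged?*

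Our starting point is an exact identity: the ratio $t_k/t_{k-1}$ acts on the level as a momentum coefficient in the sense of Nesterov [13]. Momentum has been added to multiplier methods by design, for instance by Boţ, Csetnek and Nguyen [5] and by X. He [8]. In the MLF algorithm it is already present. Without it, the level error contracts by $V/(1+V)$, where $V$ is the sum of the optimal constraint multipliers. This factor is familiar from the method of centers; see Pironneau and Polak [14].

Under conditions (a)–(f) below, we describe the local convergence factors attainable with ratios fixed in advance (Theorem 1). We then decide what can be guaranteed when $V$ is unknown (Theorem 2), when a bound on $V$ is known (Theorem 3), and, asymptotically, when $t_k$ must also be nonincreasing (Theorem 4). The lower bound in Theorem 1 applies to every problem whose $V$ lies outside a null set. Theorem 5 shows that feedback removes this obstruction for suitable starting values. To our knowledge, these questions have not been treated before.

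Several tools come from elsewhere. The polynomials in Proposition 2 are the random walk polynomials of Karlin and McGregor [9]. Kindermann [10] found the corresponding Gegenbauer representation of Nesterov's method for its standard coefficients. Potential theory and random parameters were used for gradient descent by Altschuler and Parrilo [1], and scheduled restarts for unknown conditioning by Roulet and d'Aspremont [16]. After a change of variable, the extremal measure in Theorem 3 is the one known for Lorentz's incomplete polynomials [12], [18]. Inequality (15) is analogous to Bode's integral [4].

Section 2 reduces the iteration locally to a scalar recurrence. Section 3 contains the convergence theory, and Section 4 gives numerical values of the factors.

The following notation is used throughout:

$$L(x,u,v)=\sum_i u_if_i(x)+\sum_jv_jg_j(x),\qquad \eta_k=t_k/t_{k-1}\quad(k\ge1).$$

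A *schedule* is a sequence $\eta=(\eta_k)_{k\ge1}$ of positive ratios fixed in advance. It is *monotone* if all $\eta_k\le1$. We set $\eta_0=0$.

## 2. The Properties of the MLF Iteration

Fix $(x^*,u^*,v^*)$ and put $z^*=F(x^*)$ and $\mu^*=(u^*,v^*)$. Let

$$h_i=f_i-z^*,\quad \chi_i=0\quad(i\le m),\qquad h_{m+j}=g_j,\quad \chi_{m+j}=1\quad(j\le l),$$

and let $I=\{i\mid h_i(x^*)=0\}$. A problem $\mathcal P$, together with this point, is called *regular* if the following conditions hold.

(a) All $f_i$ and $g_j$ are of class $C^2$.

(b) $x^*$ is feasible, $\nabla_xL(x^*,u^*,v^*)=0$, $\sum_iu_i^*=1$, and $\mu_i^*=0$ for $i\notin I$.

(c) $\mu_i^*>0$ for $i\in I$.

(d) The vectors $(\nabla h_i(x^*),1-\chi_i)\in\mathbb R^{n+1}$, $i\in I$, are linearly independent.

(e) $\xi^T\nabla_x^2L(x^*,u^*,v^*)\xi>0$ whenever $\xi\ne0$ and $\nabla h_i(x^*)^T\xi=0$ for all $i\in I$.

(f) $V=\sum_jv_j^*>0$.

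We always write $\theta=V/(1+V)$.

**Remark 1.** In [7] the active gradients themselves are assumed independent, which is incompatible with (b). Condition (d) is the usual independence condition for the epigraph form of (1).

There is a closed ball $B$ centered at $x^*$ such that

$$\max_{i\in I}h_i(x)>0\quad\text{for }x\in B\setminus\{x^*\}. \tag{3}$$

Indeed, otherwise points violating (3) approach $x^*$ along a unit direction $\xi$. Then $\nabla h_i(x^*)^T\xi\le0$ on $I$, and (b), (c) force equality. Expanding $\sum\mu_i^*h_i\le0$ to second order now contradicts (e).

As in the local analysis of [7], we minimize over a fixed ball, namely $B$. We omit the stopping test.

**Algorithm 1.** *Step 1.* Take $t_0>0$, $z^0\in\mathbb R$, and positive vectors $u^0,v^0$ with $\sum_iu^0_i=1$. Set $k=0$.

*Step 2.* Let $x^k$ minimize $G(\cdot,u^k,v^k,z^k,t_k)$ over $B$.

*Step 3.* Set

$$z^{k+1}=t_k\log\sum_iu_i^ke^{f_i(x^k)/t_k},\qquad u_i^{k+1}=u_i^ke^{(f_i(x^k)-z^{k+1})/t_k},\qquad v_j^{k+1}=v_j^ke^{g_j(x^k)/t_k}.$$

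*Step 4.* Set $t_{k+1}=\eta_{k+1}t_k$, increase $k$ by one, and return to Step 2.

The algorithm of [7] is the case of a constant ratio in $(0,1)$. With $z^{-1}=z^0$, define

$$w_k=z^k-z^*,\qquad p_k=w_k+\eta_k(w_k-w_{k-1}).$$

Also put $\lambda^0=v^0$ and $\lambda^k=v^ke^{(z^{k-1}-z^k)/t_{k-1}}$ for $k\ge1$, and let

$$\mu^k=(u^k,\lambda^k),\qquad a_k=\|\mu^k-\mu^*\|.$$

**Proposition 1.** *For any positive parameters $t_k$, the point $x^k$ minimizes $\sum_i\mu_i^ke^{(h_i(x)+\chi_ip_k)/t_k}$ over $B$, and*

$$t_k\log(\mu_i^{k+1}/\mu_i^k)=h_i(x^k)+\chi_ip_k-w_{k+1},\qquad i=1,\dots,m+l. \tag{4}$$

*Proof.* The definitions give $v^k=\lambda^ke^{(p_k-w_k)/t_k}$. Hence $G$ is the stated sum multiplied by $t_ke^{-w_k/t_k}$. Substitution in Step 3 gives (4). □

Thus a step depends on the level only through the extrapolated error $p_k$.

**Lemma 1.** *For a regular problem there are $\epsilon\in(0,1)$ and $c\ge1$ with the following property. If $t_k,|p_k|,a_k\le\epsilon$, then $x^k$ is interior to $B$ and*

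$$\|x^k-x^*\|+a_{k+1}+|w_{k+1}|\le c(|p_k|+t_ka_k), \tag{5a}$$

$$|w_{k+1}-\theta p_k|\le c(p_k^2+t_k|p_k|+t_ka_k), \tag{5b}$$

$$|w_{k+1}|\le c(\|x^k-x^*\|+t_k|p_k|+t_ka_k), \tag{5c}$$

$$|L(x^k,u^{k+1},\lambda^{k+1})-z^*|\le c\big((|p_k|+t_ka_k)^2+t_k^4\big). \tag{5d}$$

*Proof.* We drop the index $k$ and mark the index $k+1$ by $+$. Comparing $x$ with $x^*$ in Proposition 1 gives

$$h_i(x)\le2|p|+t\log\Big(\sum_j\mu_j/\mu_i\Big)=O(\epsilon),\qquad i\in I.$$

By (3), $x\to x^*$ uniformly as $\epsilon\to0$. So $x$ is interior for small $\epsilon$, and $\sum_i\mu_i^+\nabla h_i(x)=0$.

Fix $i_0\in I$ with $i_0\le m$. Since

$$h_{i_0}(x)+t\log\mu_{i_0}\le w^+\le\max_{i\le m}h_i(x),$$

we also have $w^+\to0$. For $i\notin I$, the right side of (4) is therefore below a fixed negative number $-\beta$. Hence

$$\iota:=\sum_{i\notin I}\mu_i^+=O(e^{-\beta/t}a)=O(t^4a).$$

Now $\sum_{i\in I}\mu_i^+(\nabla h_i(x),1-\chi_i)=(0,1)+O(\iota)$, so (d) implies $\mu_I^+\to\mu_I^*$.

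Consider the $C^1$ mapping

$$\Psi(x,\mu_I,w)=\Big(\sum_{i\in I}\mu_i\nabla h_i(x),\ \ \sum_{i\in I}(1-\chi_i)\mu_i-1,\ \ (h_i(x)-w)_{i\in I}\Big),$$

which vanishes at $(x^*,\mu_I^*,0)$. Let $(\xi,\dot\mu,\dot w)$ lie in the kernel of its Jacobian there. Then $\nabla h_i(x^*)^T\xi=\dot w$ on $I$, and summing with weights $\mu_i^*$ gives $\dot w=0$. Multiplying the first block of equations by $\xi^T$ gives $\xi=0$, by (e). Finally $\dot\mu=0$, by (d). Thus the Jacobian is nonsingular.

Put $D=\|x-x^*\|+\|\mu_I^+-\mu_I^*\|+|w^+|$. For $i\in I$, the left side of (4) is $O(t(D+a))$. Consequently

$$D=O(\|\Psi(x,\mu_I^+,w^+)\|)=O(\iota+|p|+t(D+a)),$$

which proves (5a) for small $\epsilon$.

By (b), $\sum\mu_i^*h_i(x)=O(D^2)$. Summing (4) with weights $\mu_i^*$ gives

$$Vp-(1+V)w^+=O(D^2+t(D+a)),$$

and (5b) follows. Equation (4) for $i=i_0$ gives (5c). Lastly,

$$L(x,u^+,\lambda^+)-z^*=\sum_i\mu_i^+h_i(x)=O(D^2+\iota),$$

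which gives (5d). □

Let $N_0=|w_0|+a_0$ be the initial error. The *convergence factor* $r(\eta,\mathcal P)$ is the infimum of all $q>0$ for which there are $K,\epsilon'>0$ such that every run with $t_0,N_0\le\epsilon'$ satisfies

$$\|x^k-x^*\|\le Kq^kN_0,\qquad k\ge0. \tag{6}$$

It is $+\infty$ if there is no such $q$. Estimate (5b) suggests the recurrence

$$P_{-1}=P_0=1,\qquad P_{k+1}=\theta\big(P_k+\eta_k(P_k-P_{k-1})\big). \tag{7}$$

We write $\Pi_\eta(V)=\limsup_k|P_k(V)|^{1/k}$.

**Proposition 2.** *For every schedule and every $j\ge1$ there are $\rho_{j1},\dots,\rho_{jj}\ge0$, independent of $V$, such that*

$$P_{2j}(V)=\theta^j\prod_{i=1}^j\frac{V-\rho_{ji}}{1+V}. \tag{8}$$

*If the schedule is monotone, then $|P_k(V)|\le\theta^{k/2}$ for all $k\ge0$ and $V>0$.*

*Proof.* Put $\sigma=\sqrt\theta$ and $P_k=\sigma^kQ_k(\sigma)$. Then

$$Q_0=1,\qquad Q_1=\sigma,\qquad Q_{k+1}-\sigma Q_k=\eta_k(\sigma Q_k-Q_{k-1}). \tag{9}$$

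The polynomial $Q_k$ has degree $k$ and the parity of $k$, and $Q_k(1)=1$. It is a multiple of the characteristic polynomial of a tridiagonal matrix with positive off-diagonal entries, so its zeros are real. For $\sigma\ge1$, induction in (9) gives $Q_{k+1}\ge Q_k\ge1$. Hence all zeros lie in $(-1,1)$, and

$$Q_{2j}=\prod_{i=1}^j\frac{\theta-\sigma_i^2}{1-\sigma_i^2}.$$

This is (8) with $\rho_{ji}=\sigma_i^2/(1-\sigma_i^2)$.

For the second assertion let $E_k=Q_k^2-2\sigma Q_kQ_{k-1}+Q_{k-1}^2$. Then

$$E_k=(1-\sigma^2)Q_k^2+(\sigma Q_k-Q_{k-1})^2,\qquad E_{k+1}=(1-\sigma^2)Q_k^2+(Q_{k+1}-\sigma Q_k)^2.$$

If all $\eta_k\le1$, then (9) gives $E_k\le E_1=1-\sigma^2$. Thus $|Q_k|\le1$ for $0<\sigma<1$. □

**Proposition 3.** *Every schedule and every regular problem satisfy $r(\eta,\mathcal P)\ge\Pi_\eta(V)$.*

*Proof.* Suppose that (6) holds. Start with $w_0=t_0=\tau$ and $a_0\le\tau$, and let $\tau\downarrow0$. For each fixed $k$, induction with (5a) and (5b) gives $t_k,p_k,a_k=O(\tau)$ and

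$$w_{k+1}=P_{k+1}(V)\tau+O(\tau^2).$$

Divide (5c) by $\tau$ and use (6). In the limit, $|P_{k+1}(V)|\le2cKq^k$. □

**Remark 2.** Every $V>0$ occurs, since the problem $\min Vx$ subject to $-x\le0$ is regular. For this problem, with minimization over $\mathbb R$ and $v^0=V$, stationarity gives $\lambda^k=V$. Then (4) gives exactly $x^k=P_{k+1}(V)z^0/V$, for any $t_0$. So here our lower bounds hold for each such run with $z^0\neq0$, without the uniformity required in (6).

For a constant ratio $\eta$, the characteristic roots of (7) have product $\theta\eta\ne0$. These runs of the algorithm of [7] are therefore not superlinearly convergent.

## 3. Convergence Results

We first transfer upper bounds from the scalar recurrence to Algorithm 1.

**Lemma 2.** *Let $\mathcal P$ be regular and let $\eta$ be a schedule. Let $\eta'_0=0$ and $\eta'_k\ge0$, and suppose that*

$$t_k/t_0+|\eta_k-\eta_k'|=O(\gamma^k)$$

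*for some $\gamma\in(0,1)$. Put*

$$M_k=\begin{pmatrix}\theta(1+\eta_k')&-\theta\eta_k'\\1&0\end{pmatrix}.$$

*Let $0<R<1$, and suppose that for every $\delta>0$ there is $K_\delta$ with*

$$\|M_{k-1}\cdots M_j\|\le K_\delta e^{\delta k}R^{k-j},\qquad0\le j\le k. \tag{10}$$

*Then $r(\eta,\mathcal P)\le R$.*

*Proof.* Put $q=Re^\delta$, with $\delta$ so small that $e^{3\delta}\max(q,\gamma)<1$. Below, $C$ denotes constants independent of the indices and of the starting values. Applying (10) to a single matrix gives $\eta_k\le Ce^{\delta k}$. Take $t_0$ so small that all $t_k\le\min(\epsilon,q/(2c))$, and set

$$N_k=a_0+\max_{0\le j\le k}q^{-j}|w_j|.$$

Assume inductively that, for all $j<k$, Lemma 1 applies at step $j$ and $N_j\le1$. By (5a), $a_{j+1}\le c|p_j|+qa_j/2$ for $j<k$. Together with the definition of $p_j$, this yields

$$|p_j|+a_j\le Ce^{\delta j}q^jN_j,\qquad j\le k. \tag{11}$$

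By (5b), for $j<k$,

$$\binom{w_{j+1}}{w_j}=M_j\binom{w_j}{w_{j-1}}+\binom{\zeta_j}{0},\qquad|\zeta_j|\le Ce^{2\delta j}(q^j+\gamma^j)q^jN_j.$$

The right side of (10) equals $K_\delta e^{\delta j}q^{k-j}$. Variation of constants therefore gives

$$N_k\le CN_0+C\sum_{j<k}e^{3\delta j}(q^j+\gamma^j)N_j,$$

and the same holds for smaller indices. The coefficients are summable, so the discrete Gronwall inequality gives $N_k\le CN_0$.

If $N_0$ is small, it follows that $N_k\le1$ and, by (11), that $|p_k|,a_k\le\epsilon$. This closes the induction. Now (5a) and (11) give $\|x^k-x^*\|\le C(Re^{2\delta})^kN_0$. Let $\delta\downarrow0$. □

A *block* is a finite string $b=(b_0,\dots,b_{|b|-1})$ of nonnegative numbers with $b_0=0$. Let $P_b(V)$ be the result of $|b|$ steps of (7) with these ratios, and put $\ell(b)=\sum_i\log(2+2b_i)$. Note that $\ell(b)\ge|b|\log2$.

**Lemma 3.** *Let $b$ be a random block with $\mathbb E\,\ell(b)<\infty$. There is a schedule $\eta$, with $t_k\to0$, such that*

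$$r(\eta,\mathcal P)\le\exp\frac{\mathbb E\log|P_b(V)|}{\mathbb E|b|} \tag{12}$$

*for every regular problem for which the right side is less than one. If all entries of $b$ are at most one, the schedule is monotone.*

*Proof.* Take independent copies $b^1,b^2,\dots$ of $b$. We use the strong law of large numbers for independent, identically distributed elements of a separable Banach space with integrable norm [11, Chapter 7]. Since $|P_b|\le e^{\ell(b)}$, it applies to $\log(|P_b(V)|+\tau)$, viewed as a continuous function of $(V,\tau)$ on any compact subset of $(0,\infty)^2$.

We may therefore fix one realization for which the averages of $|b^i|$, of $\ell(b^i)$ and of $\log(|P_{b^i}(V)|+\tau)$ converge to their expectations, for all $V,\tau>0$. In particular, $\max_{i\le k}\ell(b^i)=o(k)$.

Concatenate the blocks to obtain $\eta_0',\eta_1',\dots$, and put $\eta_k=\max(\eta_k',2^{-k})$ for $k\ge1$. A positive proportion of the indices begin a block, and at these indices $\eta_k=2^{-k}$. Hence $\log(t_k/t_0)\le O(k)-c'k^2$ for some $c'>0$. The first hypothesis of Lemma 2 follows.

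In the maximum norm, $\|M_k\|\le2+2\eta_k'$. The first matrix of each block has a zero second column. Thus, if the blocks beginning in $[j,k-1]$ are $b^\alpha,\dots,b^\beta$, then

$$\|M_{k-1}\cdots M_j\|\le e^{o(k)}\prod_{\alpha\le i<\beta}\big(|P_{b^i}(V)|+\tau\big).$$

The factor $e^{o(k)}$ covers the two end pieces. By convergence of the averages, the logarithm of the product is

$$(\beta-\alpha)\,\mathbb E\log(|P_b(V)|+\tau)+o(k),$$

and $k-j=(\beta-\alpha)\mathbb E|b|+o(k)$, both uniformly in $j$. If no block begins in $[j,k-1]$, the norm is at most $e^{o(k)}$ and $k-j=o(k)$.

So (10) holds with $R=\exp\big(\mathbb E\log(|P_b(V)|+\tau)/\mathbb E|b|\big)$. As $\tau\downarrow0$, this decreases to the right side of (12), and Lemma 2 completes the proof. □

Let $\mathcal M$ be the set of probability measures $\nu$ on $[0,\infty)$ with $\int\log(1+\rho)\,d\nu(\rho)<\infty$. For $\nu\in\mathcal M$ define

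$$R_\nu(V)=\frac{\sqrt V}{1+V}\exp\Big(\frac12\int\log|V-\rho|\,d\nu(\rho)\Big). \tag{13}$$

The function $\log R_\nu$ is locally integrable, so $R_\nu>0$ almost everywhere.

**Theorem 1.** *(i) For every schedule $\eta$ there are $\nu\in\mathcal M$ and a Lebesgue null set $Z$ such that every regular problem with $V\notin Z$ satisfies*

$$r(\eta,\mathcal P)\ge\Pi_\eta(V)\ge R_\nu(V)>0. \tag{14}$$

*(ii) For every $\nu\in\mathcal M$ there is a schedule $\eta$, with $t_k\to0$, such that $r(\eta,\mathcal P)\le R_\nu(V)$ for every regular problem with $R_\nu(V)<1$.*

*Proof.* We begin with (i). Let $\nu_j$ give mass $1/j$ to each $\rho_{ji}$ in (8). Put

$$m_j=\int\log(1+\rho)\,d\nu_j,\qquad H_\rho(V)=\log\frac{|V-\rho|}{1+\rho},\qquad H_\infty=0.$$

Then

$$\frac1{2j}\log|P_{2j}(V)|=\log\frac{\sqrt V}{1+V}+\frac{m_j}2+\frac12\int H_\rho(V)\,d\nu_j(\rho).$$

Along a subsequence, $\nu_j$ converges weakly to a probability measure $\nu$ on $[0,\infty]$, and $m_j\to m_\infty\in[0,\infty]$. By lower semicontinuity, $m_\infty\ge\int\log(1+\rho)\,d\nu$.

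For each $W$, the mapping $\rho\mapsto H_\rho$ is continuous from $[0,\infty]$ into $L^1(0,W)$. It is thus a uniform limit of finite sums $\sum_i\varphi_i(\rho)H_{\rho_i}$ with continuous scalar $\varphi_i$. It follows that $\int H_\rho\,d\nu_j\to\int H_\rho\,d\nu$ in $L^1(0,W)$. A diagonal subsequence converges almost everywhere on $(0,\infty)$, to a finite limit.

If $m_\infty=\infty$, then $\Pi_\eta=\infty$ almost everywhere, and any member of $\mathcal M$ will do. Otherwise $\nu\in\mathcal M$ and $\Pi_\eta\ge R_\nu$ almost everywhere. Proposition 3 now gives (14).

For (ii), apply Lemma 3 to $b=(0,\rho)$, where $\rho$ has law $\nu$. Here $P_b(V)=\theta(V-\rho)/(1+V)$, so the right side of (12) is $R_\nu(V)$. □

Multiplying all $f_i$ by a positive constant multiplies $V$ by that constant. So, for any schedule and any regular problem, the convergence factor is positive for almost every scaling of the objective.

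We next ask what one schedule can do for all $V$ at once. The point mass at zero gives $R_\nu=\theta$. Part (i) below says that no other measure does better on average with respect to $d\sqrt V$.

**Theorem 2.** *(i) For every $\nu\in\mathcal M$ and $Y>0$,*

$$\int_0^Y\log\frac1{R_\nu(y^2)}\,dy\le\int_0^Y\log\Big(1+\frac1{y^2}\Big)dy<\pi. \tag{15}$$

*(ii) Let $S$ be positive, bounded and nonincreasing on $(0,\infty)$. There exist a schedule $\eta$ and a constant $c_0>0$ with*

$$r(\eta,\mathcal P)\le e^{-c_0S(V)}\quad\text{for all regular problems}$$

*if and only if $\int_1^\infty S(V)V^{-1/2}\,dV<\infty$. In that case the schedule can be taken monotone.*

*Proof.* For $d\ge0$,

$$\int_0^Y\log|y^2-d^2|\,dy=\int_{-Y}^Y\log|y-d|\,dy.$$

The derivative in $d$, for $d\neq Y$, is $\log(Y+d)-\log|Y-d|\ge0$. So the integral is smallest at $d=0$. Integrating over $\rho=d^2$ with respect to $\nu$ proves (i), since $\int_0^\infty\log(1+y^{-2})\,dy=\pi$.

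If a schedule as in (ii) exists, then (14) and (15) give $c_0\int_0^\infty S(y^2)\,dy\le\pi$. This proves necessity.

For sufficiency we may assume $S\le1$. Let $J\ge1$ be a random integer with $\Pr(J>i)=S(i^2)$ for $i\ge1$. The integral condition gives $\mathbb EJ<\infty$. Given $J$, let $b=(0,1,\dots,1)$ have length uniformly distributed on $\{1,\dots,4J\}$. Then $\mathbb E\,\ell(b)<\infty$.

Write $\theta=\cos^2\phi$ with $0<\phi<\pi/2$. For a block of length $j$, (9) is the Chebyshev recurrence, so $P_b=\cos^j\phi\,\cos j\phi$. Hence $-\log|P_b|\ge\frac12\sin^2j\phi$. Moreover,

$$\frac1{4J}\sum_{j=1}^{4J}\sin^2j\phi\ge\frac12-\frac1{8J\sin\phi}=\frac12-\frac{\sqrt{1+V}}{8J}.$$

The right side is at least $1/4$ when $J>\lfloor\sqrt V\rfloor$, and this event has probability at least $S(V)$. Therefore $\mathbb E\log|P_b(V)|\le-S(V)/8$, and Lemma 3 applies. □

For example, no schedule attains $S(V)=(1+V)^{-1/2}$, or even $S(V)=(1+V)^{-1/2}/\log(2+V)$. A monotone schedule attains $S(V)=(1+V)^{-1/2}/\log^2(2+V)$.

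Now suppose that a bound $V\le W$ is known. We use the arcsine law on an interval $[A,W]$,

$$d\omega(\rho)=\frac{d\rho}{\pi\sqrt{(\rho-A)(W-\rho)}}.$$

Its potential on the real line is classical (see [17]):

$$\int\log|y-\rho|\,d\omega(\rho)=\begin{cases}\log\dfrac{W-A}4,&y\in[A,W],\\[2mm]2\log\dfrac{\sqrt{|W-y|}+\sqrt{|A-y|}}2,&y\notin[A,W].\end{cases} \tag{16}$$

In particular, the potential is smallest on $[A,W]$. Its derivative is $\mathcal C(y)=\mathrm{p.v.}\int(y-\rho)^{-1}d\omega(\rho)$. This equals zero on $(A,W)$ and $-((A-y)(W-y))^{-1/2}$ for $y<A$.

**Theorem 3.** *Let $W>0$ and $s=\sqrt{3W+4}$. With the supremum taken over all regular problems with $V\le W$,*

$$\min_\eta\ \sup_{\mathcal P}\ r(\eta,\mathcal P)=R^*(W):=\frac{s-2}{s+2}\sqrt{\frac{s+1}{s-1}}. \tag{17}$$

*The minimum is attained by a schedule with $t_k\to0$. As $W\to\infty$, $R^*(W)=1-\sqrt{3/W}+O(1/W)$.*

*Proof.* Take $A=W/s^2$. Then

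$$W=\frac{s^2-4}3,\qquad1+W=\frac{s^2-1}3,\qquad1+A=\frac{4(1+W)}{s^2}.$$

For $\nu\in\mathcal M$, formulas (13) and (16) give

$$\int\log R_\nu(V)\,d\omega(V)\ge\log\frac{(\sqrt W+\sqrt A)\sqrt{W-A}}{(\sqrt{1+W}+\sqrt{1+A})^2}=\log R^*(W). \tag{18}$$

Equality holds if $\nu$ is supported on $[A,W]$. Since $\omega$ is absolutely continuous, Theorem 1(i) shows that every schedule has $\sup_{V\le W}\Pi_\eta(V)\ge R^*(W)$. With Proposition 3, this proves the lower bound.

For the upper bound, let $d\nu^*=\psi\,d\omega$, where

$$\psi(\rho)=\frac1s\Big(\frac{4(1+W)}{1+\rho}-\frac W\rho\Big)=\frac{s(\rho-A)}{\rho(1+\rho)}.$$

This is nonnegative on $[A,W]$. The values of $\mathcal C$ at $-1$ and $0$ give

$$\int\frac{d\omega}{1+\rho}=\frac s{2(1+W)},\qquad\int\frac{d\omega}\rho=\frac sW.$$

Thus $\nu^*$ has mass $2-1=1$. By partial fractions,

$$\mathrm{p.v.}\int\frac{d\nu^*(\rho)}{V-\rho}=\frac2{1+V}-\frac1V+\psi(V)\mathcal C(V).$$

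Consequently, on $(0,A)\cup(A,W)$,

$$2\,\frac d{dV}\log R_{\nu^*}(V)=\psi(V)\mathcal C(V).$$

This is positive on $(0,A)$ and zero on $(A,W)$. The function $R_{\nu^*}$ is continuous, because the density of $\nu^*$ belongs to $L^{3/2}$. So it increases on $(0,A)$ and is constant on $[A,W]$. By equality in (18), the constant is $R^*(W)$.

Finally, $R^*(W)<1$ because $(s+2)^2(s-1)-(s-2)^2(s+1)=6s^2-8>0$. Theorem 1(ii) gives the required schedule. The expansion follows from $\log R^*=-3/s+O(s^{-3})$. □

Let $R^\downarrow(W)$ be the infimum, over monotone schedules, of the supremum in (17).

**Theorem 4.** *(i) If $W\le1$, then $R^\downarrow(W)=R^*(W)$.*

*(ii) The constant ratio $\eta=(\sqrt{1+W}-1)/(\sqrt{1+W}+1)$ gives*

$$r(\eta,\mathcal P)\le1-(1+W)^{-1/2}$$

*for every regular problem with $V\le W$.*

*(iii) As $W\to\infty$, $R^\downarrow(W)=1-W^{-1/2}+O(W^{-3/4})$.*

*Proof.* The blocks used for Theorem 3 have entries at most $W$, which proves (i).

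In (ii) we have $4\eta/(1+\eta)^2=W/(1+W)\ge\theta$. So both roots of $X^2-\theta(1+\eta)X+\theta\eta$ have modulus $\sqrt{\theta\eta}\le1-(1+W)^{-1/2}$. Apply Lemma 2 with $\eta'=\eta$.

Part (ii) gives the upper bound in (iii). For the lower bound, suppose that a monotone schedule has $\Pi_\eta(V)\le e^{-S}$ on $(0,W]$, where $S>0$ is a constant. Let $\nu$ be given by Theorem 1(i). By Proposition 2, $R_\nu\le\min(e^{-S},\sqrt\theta)$ almost everywhere on $(0,W)$. Hence

$$\log\frac{\sqrt\theta}{R_\nu(V)}\ge\max\Big(0,S-\frac1{2V}\Big)=S-\min\Big(S,\frac1{2V}\Big).$$

Integrate against the arcsine law $\omega$ on $[0,W]$. By (16), the integral of the left side is at most

$$\log\frac{1+\sqrt{1+W}}{\sqrt W}\le W^{-1/2}.$$

Under $\omega$, we may write $V=W\sin^2(\pi y/2)\ge Wy^2$, with $y$ uniform on $(0,1)$. Therefore

$$\int\min\Big(S,\frac1{2V}\Big)d\omega\le\int_0^\infty\min\Big(S,\frac1{2Wy^2}\Big)dy=\sqrt{2S/W}.$$

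Thus $S\le W^{-1/2}(1+\sqrt{2S})$. This gives first $S=O(W^{-1/2})$ and then $S\le W^{-1/2}+O(W^{-3/4})$. Since $e^{-S}\ge1-S$, Proposition 3 proves (iii). □

So the geometric rule of [7], with a suitable ratio, is asymptotically best among monotone schedules. Allowing the parameter to increase at some steps multiplies the best guaranteed value of $-\log r$ by a factor that tends to $\sqrt3$. We have not determined $R^\downarrow(W)$ exactly for $W>1$.

**Remark 3.** Apply Nesterov's gradient method, with step $1/\Lambda$, positive momentum coefficients $\eta_k$ and no initial momentum, to a quadratic with spectrum in $[\Lambda/\kappa,\Lambda]$, where $\kappa>1$. The error component with eigenvalue $\Lambda/(1+V)$ is multiplied by $P_k(V)$. Our lower bounds were proved for $\Pi_\eta$, and our upper bounds pass to $\Pi_\eta$ by Proposition 3. Hence the best worst-case asymptotic factor obtainable by scheduling the momentum alone is exactly $R^*(\kappa-1)$. It lies between the Chebyshev factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and the usual factor $1-\kappa^{-1/2}$.

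Finally, we let the ratios depend on the iterates. Fix $\Gamma>0$ and, for $k\ge1$, put

$$\Delta_k=z^k-L(x^{k-1},u^k,\lambda^k),\qquad\eta_k=\frac{\Delta_k-\Gamma\Delta_k^2}{z^{k-1}-z^k}. \tag{19}$$

All these quantities are available before $t_k$ is chosen. The rule places the extrapolated level just above the current Lagrangian value, in the spirit of Newton updates for level-set methods [2].

**Theorem 5.** *For every regular problem there is $\Gamma_0$ such that, for each $\Gamma\ge\Gamma_0$, there is $\epsilon'>0$ with the following property. If*

$$0<t_0\le z^0-z^*\le\epsilon',\qquad a_0\le\epsilon',$$

*then (19) defines positive ratios and $x^k\to x^*$ Q-quadratically. Moreover, $(u^k,\lambda^k,z^k)\to(u^*,v^*,z^*)$, whereas $v^k\to\varsigma v^*$ for some $\varsigma\in(0,1)$.*

*Proof.* Put $\alpha=\frac14\min(\theta,1-\theta)$. Call step $k$ *good* if the hypotheses of Lemma 1 hold and

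$$0<t_k^2\le p_k,\qquad c(p_k^2+t_kp_k+t_ka_k)\le\alpha p_k.$$

At a good step, (5b) gives $(\theta-\alpha)p_k\le w_{k+1}\le(\theta+\alpha)p_k$. By (5a), (5c) and (5d), there is $c_1$, depending only on the problem, such that

$$a_{k+1}\le c_1w_{k+1},\qquad|\Delta_{k+1}-w_{k+1}|\le c_1w_{k+1}^2,\qquad\frac{w_{k+1}}{c_1}\le\|x^k-x^*\|\le c_1w_{k+1}. \tag{20}$$

Set $T=4/(1-\theta)$ and $\Gamma_0=\max(4c_1,\,2T^2,\,4cc_1T/\alpha)$. Fix $\Gamma\ge\Gamma_0$. Each smallness requirement on $\epsilon'$ below is independent of $k$.

Since $p_0=w_0\ge t_0$, step $0$ is good for small $\epsilon'$. In particular, $1-w_1/w_0\ge\frac34(1-\theta)$. We prove by induction that every step $k\ge1$ is good and that

$$\tfrac12\Gamma w_k^2\le p_k\le2\Gamma w_k^2. \tag{21}$$

Assume this for the earlier steps, and take $\epsilon'\le1/(8\Gamma)$. Then $0<w_{j+1}\le2\Gamma w_j^2\le w_j/4$ for $1\le j<k$, and so $\sum_{1\le j<k}w_{j+1}/w_j\le1/2$. The denominator in (19) is positive, and

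$$p_k=w_k-\Delta_k+\Gamma\Delta_k^2.$$

Since $c_1\le\Gamma/4$, (20) gives (21) for small $\epsilon'$. Thus $0<p_k<w_k$, and the numerator in (19), which equals $w_k-p_k$, is positive. Furthermore,

$$\frac{t_k}{w_k}=\frac{t_0}{w_0}\prod_{j=1}^k\frac{1-p_j/w_j}{1-w_j/w_{j-1}}\le T. \tag{22}$$

The choice of $\Gamma_0$ now gives

$$t_k^2\le T^2w_k^2\le p_k,\qquad ct_ka_k\le cc_1Tw_k^2\le\alpha p_k/2.$$

For small $\epsilon'$ we also have $c(p_k+t_k)\le\alpha/2$ and $t_k,p_k,a_k\le\epsilon$. So step $k$ is good, and the induction is complete.

From $w_{k+1}\le2\Gamma w_k^2$ and (20), we obtain the convergence of $(x^k,\mu^k,z^k)$ and the bound

$$\|x^k-x^*\|\le2\Gamma c_1^3\|x^{k-1}-x^*\|^2.$$

The series $\sum p_j/w_j$ and $\sum w_j/w_{j-1}$ converge. By (22), $t_k/w_k$ therefore has a finite positive limit $\tau$. Hence

$$v^{k+1}=\lambda^{k+1}e^{(w_{k+1}-w_k)/t_k}\to e^{-1/\tau}v^*.\qquad\square$$

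## 4. Numerical Results

Table 1 evaluates the formulas of Section 3. The first column is the bound on $V$. The others give the factors guaranteed by the point mass at zero in Theorem 1, by the constant ratio of Theorem 4, and by the optimal schedule of Theorem 3.

| $W$ | $W/(1+W)$ | $1-(1+W)^{-1/2}$ | $R^*(W)$ |
|---|---|---|---|
| 1 | 0.5000 | 0.2929 | 0.2069 |
| 4 | 0.8000 | 0.5528 | 0.4303 |
| 15 | 0.9375 | 0.7500 | 0.6415 |
| 49 | 0.9800 | 0.8586 | 0.7812 |
| 99 | 0.9900 | 0.9000 | 0.8404 |

Table 1: Convergence factors for regular problems with $V\le W$

**Remark 4.** All rates count outer iterations with exact minimization. The schedules of Lemma 3 reduce $t_k$ faster than geometrically, and the cost of the resulting subproblems is not assessed here.

**Remark 5.** Part of the gain is available with a mild decrease of $t_k$. Let the ratios alternate between $4$ and $1/9$. The product of two consecutive matrices $M_k$, $k\ge1$, has trace $T=\theta(50\theta-37)/9$ and determinant $D=4\theta^2/9$. For $V\le49$ and $R=49/72$,

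$$D\le R^2,\qquad T\le2\sqrt D,\qquad9(R^2+RT+D)=(3R-37\theta/6)^2\ge0.$$

Hence $R|T|\le R^2+D$, and both eigenvalues have modulus at most $R$. By Lemma 2, every regular problem with $V\le49$ has convergence factor at most $7/\sqrt{72}<0.825$. The corresponding entry for the constant ratio is $0.8586$.

## References

[1] J.M. Altschuler, P.A. Parrilo, Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule, Preprint (2024).

[2] A.Y. Aravkin, J.V. Burke, D. Drusvyatskiy, M.P. Friedlander, S. Roy, Level-set methods for convex optimization, *Mathematical Programming*, **174** (2019), 359-390.

[3] D.P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York (1982).

[4] H.W. Bode, *Network Analysis and Feedback Amplifier Design*, Van Nostrand, New York (1945).

[5] R.I. Boţ, E.R. Csetnek, D.-K. Nguyen, Fast augmented Lagrangian method in the convex regime with convergence guarantees for the iterates, arXiv:2111.09370 (2021).

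[6] S.X. He, A dual algorithm for minimax problems, *Journal of Applied Mathematics and Computing*, **17** (2005), 401-418.

[7] S.X. He, Y.L. Zhao, A modified Lagrangian function algorithm for minimax problems with inequality constraints, *International Journal of Pure and Applied Mathematics*, **35** (2007), 277-290.

[8] X. He, Augmented Lagrangian methods with Nesterov acceleration for convex optimization with nonlinear inequality constraints, arXiv:2611.20134 (2026).

[9] S. Karlin, J. McGregor, Random walks, *Illinois Journal of Mathematics*, **3** (1959), 66-81.

[10] S. Kindermann, Optimal-order convergence of Nesterov acceleration for linear ill-posed problems, *Inverse Problems*, **37** (2021), 065002.

[11] M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin (1991).

[12] G.G. Lorentz, Approximation by incomplete polynomials (problems and results), In: *Padé and Rational Approximation*, Academic Press, New York (1977), 289-302.

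[13] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston (2004).

[14] O. Pironneau, E. Polak, On the rate of convergence of certain methods of centers, *Mathematical Programming*, **2** (1972), 230-257.

[15] R.A. Polyak, Smooth optimization methods for minimax problems, *SIAM Journal on Control and Optimization*, **26** (1988), 1274-1286.

[16] V. Roulet, A. d'Aspremont, Sharpness, restart, and acceleration, *SIAM Journal on Optimization*, **30** (2020), 262-289.

[17] E.B. Saff, V. Totik, *Logarithmic Potentials with External Fields*, Springer, Berlin (1997).

[18] E.B. Saff, J.L. Ullman, R.S. Varga, Incomplete polynomials: an electrostatics approach, In: *Approximation Theory III*, Academic Press, New York (1980), 769-782.
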